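\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\bx{{\boldsymbol x}}
\def\by{{\boldsymbol y}}
\def\bg{{\boldsymbol g}}
\def\bxi{{\boldsymbol \xi}}
\def\bzero{{\boldsymbol 0}}
\def\hm{\hat m}
\def\om{\overline m}
\def\Ball{{\sf B}}
\def\BPu{{\rm BP}_{\rm u}}
\def\BPc{{\rm BP}_{\rm c}}
\def\ad{\alpha_{\rm d}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\title{Diffusions for Random Constraint Satisfaction Problems:\\
Two Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random constraint satisfaction problems are among the few benchmarks for
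discrete generation on which the best achievable accuracy can be analyzed.
Bhatt, Gupta, Kolossov and Montanari state two theorems in this setting:
belief propagation (BP) with cavity initialization is an asymptotically optimal
local denoiser, and masked diffusion with reversed-leaf ordering samples XORSAT
solutions exactly. We show that:
$(i)$~The first theorem, with the random initialization averaged out, follows
from Bayes' rule and one total variation bound;
$(ii)$~This correction is necessary, since the statement is false for $k$-SAT
when the initialization is drawn only once;
$(iii)$~The second theorem holds as stated, and its exact sampling claim follows
from one induction on the BP messages.
\end{abstract}

\section{Introduction}

A diffusion sampler \cite{HJA20,AJH21} reduces generation to repeated calls to a
denoiser. When the target is the uniform measure over the solutions of a random
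constraint satisfaction problem (CSP), belief propagation is a natural denoiser
\cite{MRS07,RS09}. Bhatt, Gupta, Kolossov and Montanari \cite{BGKM26} use it as
a yardstick for learned models, and support their experiments with two theorems.
Their Theorem~1 identifies the best denoiser of a given radius. Their Theorem~2
gives an unmasking order that works for $k$-XORSAT up to the dynamical threshold.

This note has two aims. \emph{First,} we simplify the proofs of both theorems.
\emph{Second,} we repair the definition of the denoiser in the first one.
No result of \cite{BGKM26} is used.

Our tools are classical. Continuity of the minimum mean square error in the
input law was studied by Wu and Verd\'u \cite{WV10}. We need only the discrete
case, which rests on Scheff\'e's argument \cite{Sch47}. Local optimality of
message passing is studied for node classification in \cite{BFJ23}, and BP is
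compared with exact finite-window marginals for pairwise models with constant
row sums in \cite{HLM26a,HLM26b}. Solving a linear system in reverse peeling order
is a standard device \cite{MRZ03,MY04}, as is the link between BP for XORSAT and
unit clause propagation \cite{RS09,CCK25}. The threshold for leaf removal is
also known \cite{Mol05}. It is quoted in \cite{BGKM26}; for completeness we
include the usual argument for the direction needed (see also \cite{DW19}).

Our contributions are the following.

\emph{1. Local optimality needs no compactness argument.}
The proof in \cite[Appendix H.1]{BGKM26} truncates the neighborhood size,
approximates denoisers by Lipschitz functions, extracts subsequences by
Arzel\`a--Ascoli, and bounds chi-squared tails. We integrate out the Gaussian noise
first. What remains is a law on a countable set, and all four steps disappear.

\emph{2. The cavity initialization has to be averaged.}
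That proof also asserts, without a calculation, that the cavity denoiser is
optimal on the limiting tree. We show that this holds for a weighted average over
initializations. For a single random initialization, both the assertion and the
theorem fail. Thus we prove the first theorem under its original hypothesis and
with its original conclusion, but for the averaged denoiser.

\emph{3. Exact sampling needs no coding theory.}
The proof in \cite[Appendix H.2]{BGKM26} triangularizes the system, computes the
true conditional marginals, translates a solution to zero, and quotes three facts
about erasure decoding. We observe directly that each masked variable receives at
most one nonzero message, and read off the law of the output.

\section{Setting and background}\label{sec:setting}

A formula $G$ has variables $\bx\in\{\pm1\}^N$ and $M$ constraints. Constraint $a$
involves a set $\partial a$ of $k\ge2$ variables, and $\partial i$ is the set of
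constraints containing $i$. In $k$-SAT, $a$ requires $x_i=s_{a,i}$ for some
$i\in\partial a$. In $k$-XORSAT it requires $\prod_{i\in\partial a}x_i=s_a$. In
NAE-SAT it requires that the $s_{a,i}x_i$ are not all equal, and hypergraph
bicoloring is the case $s_{a,i}=1$. We write $\psi_a$ for the indicator that $a$
holds, $\psi_G=\prod_a\psi_a$, and $\mu_G\propto\psi_G$ for the uniform measure over
solutions. A random formula has independent uniform constraints from one of these
families, with $M/N\to\alpha>0$.

\medskip\noindent{\bf Local denoisers.}
Take a random formula $G$, conditioned to be satisfiable, and let
\[
\bx\sim\mu_G,\qquad \by=\sqrt t\,\bx+\sqrt{1-t}\,\bg,\qquad \lambda=\sqrt t/(1-t),
\]
with $t\in(0,1)$ and $\bg$ standard Gaussian. As a function of $\bx$, the
likelihood of $\by$ is proportional to $e^{\lambda\<\by,\bx\>}$. Let $I$ be a
uniform variable. Let $B=\Ball_G(I,r)$ be the subformula induced by the variables
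within distance $r$ of $I$, rooted at $o=I$, where variables sharing a constraint
are at distance one. We fix a representative of each isomorphism class of
finite rooted formulas, and identify $B$ with its representative through a
uniformly random isomorphism.

An \emph{$r$-local denoiser} is a measurable function $\hm$ of $(B,\by_B)$ and,
possibly, of independent randomness. Its risk is
\[
R_N(\hm)=\E\big\{(x_o-\hm(B,\by_B))^2\big\}.
\]
We assume $|\hm|\le1$, as clipping cannot increase the risk. Denoisers that read
the original vertex labels are covered: by exchangeability, given $B$ these labels
are uniform and independent of $(\bx_B,\by_B)$.

\medskip\noindent{\bf The tree model.}
Let $T$ be the random tree formula with root $o$ in which each variable has
${\rm Poisson}(k\alpha)$ child constraints, drawn uniformly from the family, and
each constraint has $k-1$ child variables. Let $T(L)$ be its truncation at depth
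$L$. We use the standard fact that, for an unconditioned random formula and fixed
$L$, the isomorphism class of $\Ball_G(I,L)$ converges in law to that of $T(L)$
\cite[Chapter 9]{MM09}.

Let $\pi_L(\bx|B)$ be the probability, given $T(r)=B$, that a uniform solution
of $T(L)$ restricts to $\bx$ on $T(r)$. The \emph{free boundary Gibbs measure}
has marginals $\pi(\bx|B)=\lim_{L\to\infty}\pi_L(\bx|B)$. (If it is defined along a
subsequence, take every limit in $L$ along that subsequence.) As in
\cite[Appendix H.1]{BGKM26}, \emph{local convergence} to this measure means that,
for every $r$, the triple $(B,\bx_B,\by_B)$ converges in law to its counterpart on
$T$, where $\by$ is again obtained by adding Gaussian noise. We write $R(\hm)$ for
the risk under the limit law.

\medskip\noindent{\bf Belief propagation.}
Given fields $\theta_i$, BP starts from $h^{(0)}_{i\to a}=\theta_i+\xi_{i\to a}$ and
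iterates, for $\tau\ge1$,
\begin{align*}
1+x_i\tanh u^{(\tau)}_{a\to i}&\;\propto\sum_{\bx_{\partial a\setminus i}}
\psi_a(\bx_{\partial a})\prod_{j\in\partial a\setminus i}
\big(1+x_j\tanh h^{(\tau-1)}_{j\to a}\big),\\
h^{(\tau)}_{i\to a}&\;=\;\theta_i+\sum_{b\in\partial i\setminus a}u^{(\tau)}_{b\to i}.
\end{align*}
After $r$ rounds it estimates the mean of $x_i$ by
$\tanh(\theta_i+\sum_{a\in\partial i}u^{(r)}_{a\to i})$. For Gaussian observations
$\theta_i=\lambda y_i$. The uniform initialization $\BPu(r)$ takes $\xi=0$,
equivalently $u^{(0)}=0$.

\medskip\noindent{\bf Masked diffusions.}
The variables start masked and are revealed one at a time in a prescribed order.
At each step we run $\BPu(r)$ and draw the next variable from its estimated
marginal. Masked variables have $\theta_i=0$, while a revealed variable always
sends its value: $\tanh h_{j\to a}=x_j$.

\section{Main results}

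\subsection{Averaged cavity initialization is optimal}

Let $Q_L$ be the law of $\frac12\log\{\mu_{T(L)}(x_o=1)/\mu_{T(L)}(x_o=-1)\}$. This
cavity field is finite, because either root value extends to a solution of a finite
tree. Suppose that $B$ is a tree, let $D$ be its set of variables at depth $r$, and
for $\bxi\in\R^D$ put
\begin{equation}\label{eq:Z}
Z(\by,\bxi)=\sum_{\bx}\psi_B(\bx)\,e^{\lambda\<\by,\bx\>+\<\bxi,\bx_D\>},\qquad
m(\by,\bxi)=\frac{\sum_{\bx}x_o\,\psi_B(\bx)\,e^{\lambda\<\by,\bx\>+\<\bxi,\bx_D\>}}{Z(\by,\bxi)}.
\end{equation}
Summing from the leaves upward is the BP recursion. So $m(\by,\bxi)$ is the
output at the root of $r$ rounds of BP, when each $j\in D$ starts with the message
$\lambda y_j+\xi_j$. The \emph{averaged cavity denoiser} weights each such run by
the likelihood that it assigns to $\by$:
\begin{equation}\label{eq:avg}
\om(B,\by)=\lim_{L\to\infty}\frac{\E_{\bxi}\{w\,m(\by,\bxi)\}}{\E_{\bxi}\{w\}},
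\qquad w=\frac{Z(\by,\bxi)}{Z(\bzero,\bxi)},\qquad \bxi\sim Q_{L-r}^{\otimes D}.
\end{equation}
If $B$ is not a tree, let $\om$ be the output of $\BPu(r)$; this choice is
immaterial.

\begin{theorem}[Theorem 1 of \cite{BGKM26}, corrected]\label{thm:local}
Assume local convergence to the free boundary Gibbs measure. For
every\footnote{For $r=0$ no messages are passed, and $\tanh(\lambda y_o)$ is exactly
optimal because $x_o$ is unbiased.} $r\ge1$ and $t\in(0,1)$, the limit
\eqref{eq:avg} exists and
\[
R_N(\om)\le\inf_{\hm}R_N(\hm)+o_N(1),
\]
where the infimum is over all $r$-local denoisers. The error term is uniform in $t$.
\end{theorem}

In XORSAT, NAE-SAT and bicoloring, the number of ways to satisfy a constraint
given one of its variables does not depend on the value of that variable. Hence
$Q_L=\delta_0$, there is nothing to average, and $\om$ is a single run of BP.

For $k$-SAT the average matters. The denoiser $\BPc(r)$ of
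\cite[Section 3.2 and Appendix E]{BGKM26} runs BP once, from i.i.d.\ messages
distributed as the root field of the tree model. That description leaves some
freedom: the field may be computed with or without the observations, and
$\lambda y_j$ may or may not be added to it. The next result shows that
\cite[Theorem 1]{BGKM26} fails under each of these readings.

\begin{proposition}\label{prop:single}
Consider $k$-SAT with $k\ge3$ and $0<\alpha<1/(k(k-1))$. Then local convergence
holds, and the root field of $T$, with or without observations, is finite and not
almost surely constant. Let $\hm$ be the output of $r\ge1$ rounds of BP started
from $\xi_{j\to a}$ or from $\lambda y_j+\xi_{j\to a}$, where the $\xi_{j\to a}$ are
i.i.d.\ copies of either field, independent of the data. Then, for every $t\in(0,1)$,
\[
\liminf_{N\to\infty}\Big\{R_N(\hm)-\inf_{\hm'}R_N(\hm')\Big\}>0.
\]
\end{proposition}

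\subsection{Reversed-leaf ordering gives exact samples}

\emph{Leaf removal} repeatedly picks a variable lying in exactly one remaining
constraint, and deletes both. It \emph{succeeds} if it deletes all constraints. A
\emph{reversed-leaf ordering} lists the surviving variables in any order, and then
the deleted ones from last deleted to first deleted. For $k\ge3$, the dynamical
threshold of $k$-XORSAT is
\begin{equation}\label{eq:ad}
\ad(k)=\sup\big\{\alpha:\ 1-e^{-k\alpha q^{k-1}}<q\ \text{ for all }q\in(0,1]\big\}.
\end{equation}

\begin{theorem}[Theorem 2 of \cite{BGKM26}]\label{thm:leaf}
Suppose that leaf removal succeeds on a $k$-XORSAT formula $G$. For every
reversed-leaf ordering and every $1\le r\le\infty$, the output of masked diffusion
with denoiser $\BPu(r)$ has law $\mu_G$.

For a random formula with $k\ge3$ and $\alpha<\ad(k)$, leaf removal succeeds, and
hence so does the sampler, with probability tending to one.
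\end{theorem}

All three statements are proved in Appendix~\ref{app:proofs}.

\section{Conclusion}

Each of the results above has an elementary explanation.
\begin{enumerate}
\item The risk of a local denoiser depends on $N$ only through the law of a
discrete object, so it converges uniformly over denoisers
(Theorem~\ref{thm:local}).
\item The unseen part of the formula acts through random boundary fields. These
must be integrated out, since guessing them adds variance
(Proposition~\ref{prop:single}).
\item In a reversed-leaf ordering, a masked variable hears only from the constraint
with which it was deleted (Theorem~\ref{thm:leaf}).
\end{enumerate}
Proposition~\ref{prop:single} concerns the squared error under Gaussian noise. It
does not contradict the success rates measured for cavity initialization in
\cite{BGKM26}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:local}}

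\noindent{\bf Optimality on the tree.}
Given $T(r)=B$, the subtrees of $T(L)$ rooted at the variables $j\in D$ are
independent copies of $T(L-r)$. The number of solutions of the $j$-th subtree with
root value $x_j$ is proportional to $e^{\xi_jx_j}$, where
$\bxi\sim Q_{L-r}^{\otimes D}$. Therefore
$\pi_L(\bx|B)=\E_{\bxi}\{\psi_B(\bx)e^{\<\bxi,\bx_D\>}/Z(\bzero,\bxi)\}$, and
\eqref{eq:Z} gives
\[
\frac{\E_{\bxi}\{w\,m(\by,\bxi)\}}{\E_{\bxi}\{w\}}
=\frac{\sum_{\bx}x_o\,\pi_L(\bx|B)\,e^{\lambda\<\by,\bx\>}}
{\sum_{\bx}\pi_L(\bx|B)\,e^{\lambda\<\by,\bx\>}}.
\]
The sums are finite, so the ratio converges to the same expression with $\pi$ in
place of $\pi_L$. By Bayes' rule, $\om=\E\{x_o|B,\by_B\}$ in the tree model. Thus
$R(\om)\le R(\hm)$ for every $\hm$.

\medskip\noindent{\bf From the tree to the graph.}
The pair $z=(B,\bx_B)$ ranges over a countable discrete set. Let $p_N$ be its law,
and $p$ its law in the tree model. By assumption $p_N(z)\to p(z)$ for each $z$, so
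dominated convergence gives
\[
\delta_N:=\sum_z\big(p(z)-p_N(z)\big)_+\longrightarrow0.
\]
This is the total variation distance between $p_N$ and $p$, and it does not involve
$t$. The law of $\by_B$ given $z$ is the same on the graph and on the tree. So is,
for any denoiser $\hm$, the conditional risk
$\phi(z)=\E\{(x_o-\hm)^2|z\}\in[0,4]$. Hence
\begin{equation}\label{eq:uniform}
|R_N(\hm)-R(\hm)|=\Big|\sum_z\big(p_N(z)-p(z)\big)\phi(z)\Big|\le4\delta_N.
\end{equation}
We conclude that, for every $N$ and every $\hm$,
\[
R_N(\om)\le R(\om)+4\delta_N\le R(\hm)+4\delta_N\le R_N(\hm)+8\delta_N.
\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:leaf}}\label{app:leaf}

\noindent{\bf Exact sampling.}
Let $v(a)$ be the variable deleted with constraint $a$. The map $v$ is injective.
No variable of $a$ is deleted before $a$ is, so $v(a)$ is the last variable of $a$
to be revealed. For XORSAT the BP update reads
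\begin{equation}\label{eq:xor}
\tanh u^{(\tau+1)}_{a\to i}=s_a\prod_{j\in\partial a\setminus i}\tanh h^{(\tau)}_{j\to a}.
\end{equation}
We claim that, at every step of the sampler and for every $\tau\ge0$,
\begin{equation}\label{eq:silent}
u^{(\tau)}_{a\to i}=0\quad\text{whenever $i\in\partial a$ is masked and $i\ne v(a)$.}
\end{equation}
This holds for $\tau=0$. Assume it for $\tau$, and take such a pair $a,i$. The variable
$j=v(a)$ comes after $i$, so it is masked. Each $b\in\partial j\setminus a$ has
$v(b)\ne j$, whence $u^{(\tau)}_{b\to j}=0$. Thus $h^{(\tau)}_{j\to a}=0$, and
\eqref{eq:xor} gives $u^{(\tau+1)}_{a\to i}=0$.

Now let $i$ be the next variable to be revealed. If $i$ is one of the $N-M$
variables outside the range of $v$, it receives only zero messages and is drawn
by a fair coin. If $i=v(a)$, only $a$ can send it a nonzero message. The other
variables of $a$ are already revealed, so \eqref{eq:xor} forces the value of $x_i$
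that satisfies $a$. Neither conclusion depends on $r\ge1$. The sampler therefore
outputs each $\bx$ with probability $2^{-(N-M)}\psi_G(\bx)$, which is the law
$\mu_G$.

\medskip\noindent{\bf Random formulas.}
This part is the standard argument \cite{Mol05}. Let $S$ be the set of variables
covered by the constraints left when leaf removal stops. Each variable of $S$ lies in
at least two of those constraints. We must show that $\P(S\neq\emptyset)\to0$.

Call every variable of a rooted tree $0$-alive. Call it $(\ell+1)$-alive if it has a
child constraint whose $k-1$ children are all $\ell$-alive. The probability $q_\ell$
that the root of $T$ is $\ell$-alive satisfies $q_0=1$ and
$q_{\ell+1}=1-\exp(-k\alpha q_\ell^{k-1})$, so $q_\ell\downarrow0$ by \eqref{eq:ad}.
If $\Ball_G(I,\ell)$ is a tree, induction on $j$ shows that each variable of $S$ at
depth $\ell-j$ is $j$-alive. Hence $\limsup_N\P(I\in S)\le q_\ell$ for all $\ell$.
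So $\E|S|=o(N)$, and $\P(|S|>\eps N)\to0$ for every $\eps>0$.

If $|S|=n=\rho N\ge1$, then at least $d=\lceil2n/k\rceil$ constraints lie inside $S$.
Fix a constant $c$ with $ekM/2\le cN$ for all $N$. When $c\rho^{k-1}\le1$, a union
bound gives
\[
\P(|S|=n)\le\binom Nn\binom Md\rho^{kd}
\le\Big(\frac e\rho\Big)^n\big(c\rho^{k-1}\big)^d
\le\big(e\,c^{2/k}\rho^{1-2/k}\big)^n.
\]
Since $k\ge3$, we can choose $\eps>0$ so that this bound applies and is at most
$2^{-n}$ for all $\rho\le\eps$. It also tends to zero for each fixed $n$. By
dominated convergence, $\P(1\le|S|\le\eps N)\to0$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:single}}

\noindent{\bf The hypothesis holds.}
As $1-e^{-k\alpha q^{k-1}}\le k\alpha q$, we have $\ad(k)\ge1/k>\alpha$. Leaf removal
ignores the type of the constraints, so it succeeds with high probability by
Appendix~\ref{app:leaf}. In that case $G$ is satisfiable: set
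$x_{v(a)}=s_{a,v(a)}$ for each $a$. Conditioning on satisfiability is thus
asymptotically negligible.

Since $k(k-1)\alpha<1$, the tree $T$ is almost surely finite. Its free boundary
measure is then $\mu_T$, and the connected component of $I$ converges in law to $T$.
The marginal of $\mu_G$ on a component is uniform over the solutions of that
component, which proves local convergence.

The root field is finite because $T$ is finite and both root values extend to
solutions. Without observations, it is zero when the root is isolated and nonzero when
$T$ is a single clause. With observations, it equals $\lambda y_o$ when the root is
isolated. In neither case is it almost surely constant.

\medskip\noindent{\bf The conclusion fails.}
The $k$-SAT update
\[
u_{a\to i}=-\frac{s_{a,i}}2\log\Big(1-\prod_{j\in\partial a\setminus i}
\frac{1-s_{a,j}\tanh h_{j\to a}}2\Big)
\]
maps finite messages to finite messages and is strictly monotone in each of them.
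So, on a tree $B$, the output $\hm$ is strictly monotone in the initial message from
any $j\in D$, the other initial messages being fixed. The event $D\ne\emptyset$ has
positive probability, and therefore
$\Delta:=\E\,{\rm Var}(\hm|B,\by_B)>0$ in the tree model.

Let $\hm'(B,\by_B)$ be the mean of $\hm$ over the initialization. It is an $r$-local
denoiser. Since the initialization is independent of the data,
$R(\hm)=R(\hm')+\Delta$. By \eqref{eq:uniform},
$R_N(\hm)-R_N(\hm')\to\Delta>0$.\hfill$\square$

\end{document}
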